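# The Optimal Number of Bags in Multiple Instance Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

In multiple instance regression (MIR), each bag of instances carries the label of one hidden primary instance. Chauhan et al. [2024] showed that roughly $d\,(O(1)/\varepsilon)^{4k}$ i.i.d. bags of size $k$ suffice to learn a $[0,1]$-valued class of pseudo-dimension $d$ to mean squared error $\varepsilon$. We determine, up to absolute constants, how far any learner can reduce this number. Our setting has noiseless labels from a member of the class, and uniformly random primary instances. For all $k\ge2$, small $\varepsilon$ and a small constant failure probability, the worst-case number of bags is
$$\Theta\left(\frac{d\ln(1/\varepsilon)}{\varepsilon}\left(1+\frac{k}{(\ln(1/\varepsilon))^{1/(k-1)}}\right)\right).$$
We also find the optimal dependence on the failure probability. The logarithm, which can be removed in supervised regression, is thus unavoidable already for bags of size two. Larger bags at first cost no more than pairs, up to a constant factor, and their cost is linear in $k$ once $k\ge\ln\ln(1/\varepsilon)$. The lower bound holds for clipped linear regressors under a known distribution. The matching learner is proper, but we do not bound its running time.

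## 1 INTRODUCTION

A supervised learner sees the label of every training instance. When labels are recorded or released only in aggregate, it sees instead groups of instances, called *bags*, with one label each. In *multiple instance regression* (MIR), due to Ray and Page [2001], this is the real-valued label of one hidden member of the bag, its *primary* instance. The aim is still to predict the labels of individual instances.

Chauhan et al. [2024] proved the first generalization bound for this problem. In their model a bag consists of $k$ i.i.d. instances, and a uniformly random one is primary. Suppose the labeling belongs to a $[0,1]$-valued class of pseudo-dimension $d$. Their Theorem 3.1 then implies that minimizing the bag-loss gives instance-level mean squared error (mse) at most $\varepsilon$ from $d(K_0/\varepsilon^2)^{2k}$ bags, up to logarithmic factors, for a constant $K_0$. They give no statistical lower bound. By comparison, $O(d/\varepsilon)$ labeled instances suffice for the same task.

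We find the number of bags that the problem requires. The formal statements, which also cover every small failure probability, are Theorems 3.1 and 4.1.

**Theorem 1.1** (optimal number of bags, informal). *Let $k\ge2$, let $\varepsilon$ be below an absolute constant, and put $L=\ln(1/\varepsilon)$. Consider noiseless i.i.d. bags with uniformly random primary instances, labeled by a member of a $[0,1]$-valued class of pseudo-dimension at most $d$. In the worst case over such classes,*
$$\Theta\left(\frac{dL}{\varepsilon}\left(1+kL^{-1/(k-1)}\right)\right)$$
*bags are necessary and sufficient to reach mse $\varepsilon$ with probability $15/16$. The implied constants are absolute.*

The table lists the extreme cases next to the known supervised rate.

| Bag size | Optimal number of bags |
|---|---|
| $k=1$ | $\Theta(d/\varepsilon)$ |
| $k\ge2$ and $k^{k-1}\le L$ | $\Theta(dL/\varepsilon)$ |
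| $k\ge\ln L$ | $\Theta(kdL/\varepsilon)$ |

Adding one decoy to each labeled instance therefore increases the sample complexity by an unbounded factor as $\varepsilon\to0$. Further decoys cost only a constant factor in total until $k$ is about $\ln L/\ln\ln L$. Neither $dL/\varepsilon$ nor $kdL/\varepsilon$ is correct for all $k\geq 2$.

The lower bound limits every possible improvement of the sample size in [Chauhan et al., 2024], whatever loss or algorithm is used. Our upper bound uses a learner different from bag-loss minimization, and it relies on the uniform choice of the primary instance. Section 5 shows that a constant relative bias in this choice can make the cost exponential in $k$.

### 1.1 PREVIOUS RELATED WORK

The closest work is [Chauhan et al., 2024]. Following it, Gupta and Saket [2025] gave efficient algorithms for linear MIR on Gaussian bags. For classification with OR-labeled bags, Blum and Kalai [1998] gave a reduction to learning with noise, and Sabato and Tishby [2012] bounded the bag-level generalization error. We know of no earlier matching bounds for MIR over classes of bounded pseudo-dimension.

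In learning from label proportions (LLP) the learner sees the average label of each bag. Busa-Fekete et al. [2023] and Li et al. [2024] developed debiased losses for i.i.d. bags. Busa-Fekete et al. [2025] showed that $\tilde O(\ln|\mathcal F|/\varepsilon)$ bags suffice for a finite realizable class $\mathcal F$, with only logarithmic dependence on $k$. An MIR label is an unbiased but noisy estimate of the bag average, so these methods suggest that a polynomial dependence on $k$ should be possible in MIR. Our Lemma 4.2 adapts their centering idea. We combine it with median-of-means selection [Lugosi and Mendelson, 2020, Lecué and Lerasle, 2020].

Hanneke [2016] removed the logarithm from the realizable PAC bound. Under bounded label noise it can be necessary [Massart and Nédélec, 2006, Raginsky and Rakhlin, 2011]. We follow the latter works in applying Fano's inequality to sparse perturbations of one labeling. Similar classes appear in lower bounds for learning from positive and unlabeled examples [Mansouri and Ben-David, 2025]. One step of our learner is the minimum-mass rule of Liu et al. [2002] for that problem.

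The difficulty specific to MIR is that the noise is produced by the labeling itself, and it disappears on certain rare bags. Both of our bounds turn on how much those bags can reveal.

### 1.2 OVERVIEW OF PROOF TECHNIQUES

**Lower bound.** Take a region $U$ of mass $p$ labeled $1$, and label its complement $0$. Hide in $U$ a set of $d$ *holes* labeled $0$, of total mass about $\varepsilon$. An ordinary bag carries $O(\varepsilon/(1+kp))$ information about the holes, while locating them takes about $dL$. This favors a large $p$.

However, a bag that lies entirely in $U$ and has label $0$ must contain a hole. Such bags occur with probability about $\varepsilon p^{k-1}$, which favors a small $p$. Treating the two kinds of bags separately gives a lower bound of order
$$\frac d\varepsilon\min\{(1+kp)L,\ p^{-(k-1)}\}.$$
The best choice of $p$ is of order $L^{-1/(k-1)}$.

**Upper bound.** We threshold the labels at a random level $t$. Levels at which one side of the threshold has mass $O(L^{-1/(k-1)})$ are handled by a comparison statistic with small variance.

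For the other levels we first train a rough pilot regressor. We then collect the bags whose thresholded label contradicts the pilot on every member. There are few such bags, but they sample the pilot's errors well wherever the pilot is itself balanced. Enumerating the labelings of their members gives a short list of regressors, one of which is accurate. The list is short enough that selecting from it stays within the budget.

## 2 PRELIMINARIES

### 2.1 NOTATIONS AND PROBLEM DEFINITION

Let $\mathcal F$ be a class of functions $\mathcal X\to[0,1]$, let $f^*\in\mathcal F$, and let $\mathcal D$ be a distribution on $\mathcal X$. A *labeled bag* is a tuple $(x_1,\dots,x_k,\sigma)$. Here the $x_j$ are i.i.d. from $\mathcal D$, and $\sigma=f^*(x_J)$ for an independent hidden index $J$ uniform in $[k]$. This is the IID-MIR model of Chauhan et al. [2024], with each bag listed in random order. For labels in $[0,R]$, replace the target mse $\varepsilon$ by $\varepsilon/R^2$. We make the usual measurability assumptions, which hold for example if $\mathcal F$ is countable.

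An *$(\varepsilon,\delta)$-learner* for $\mathcal F$ is a possibly randomized map from $m$ independent labeled bags to a function $h:\mathcal X\to\mathbb R$. For every $\mathcal D$ and $f^*\in\mathcal F$, it must satisfy $\mathbb E_{\mathcal D}(h-f^*)^2\le\varepsilon$ with probability at least $1-\delta$.

Throughout Sections 3 and 4, we assume $d\ge1$, $k\ge2$, $0<\varepsilon\le2^{-32}$ and $0<\delta\le1/16$. Constants are not optimized. Define
$$L=\ln\frac1\varepsilon,\qquad \ell=\ln\frac1\delta,\qquad A=dL+\ell,\qquad A_0=d+\ell,$$
$$\Lambda=\frac A{A_0},\qquad \rho=\Lambda^{-1/(k-1)},\qquad M(d,k,\varepsilon,\delta)=\frac A\varepsilon(1+k\rho).\tag{1}$$
Then $1\le\Lambda\le L$ and $1/\Lambda\le\rho\le1$. Changing $d$, $\varepsilon$ or $\delta$ by a constant factor changes $A$, $A_0$, $\rho$ and $M$ by at most a constant factor, uniformly in $k$. For $\delta=1/16$ we have $\Lambda=\Theta(L)$, so $M$ has the order stated in Theorem 1.1.

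### 2.2 USEFUL CONCEPTS AND TOOLS

For $f\in\mathcal F$ let $S_f=\{(x,t)\in\mathcal X\times[0,1]:f(x)>t\}$. The *pseudo-dimension* of $\mathcal F$ is the VC dimension of $\mathcal S=\{S_f:f\in\mathcal F\}$. Let $\mu$ be the product of $\mathcal D$ and the uniform distribution on $[0,1]$. Then
$$\mathbb E_{\mathcal D}(f-g)^2\le\mathbb E_{\mathcal D}|f-g|=\mu(S_f\triangle S_g).\tag{2}$$
The supervised upper bound $O(A_0/\varepsilon)$ follows by learning $S_{f^*}$ with the algorithm of Hanneke [2016] and predicting at $x$ the length of the learned set's section over $x$.

By the Sauer–Shelah lemma, a family of VC dimension at most $d$ has at most $(en/d)^d$ traces on any set of at most $n$ points, for $n\ge d$. Taking intersections or symmetric differences with a fixed set does not increase the VC dimension. The next fact follows from the relative deviation inequalities of Vapnik and Chervonenkis (see Theorem 5.1 of [Boucheron et al., 2005]).

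**Fact 2.1.** *There is an absolute constant $C_0\ge1$ with the following property. Let $\mathcal R$ have VC dimension at most $d$, and let $\alpha\in(0,1]$. Let $\hat\nu$ be the empirical measure of at least $C_0(d\ln(2/\alpha)+\ell)/\alpha$ i.i.d. points from $\nu$. With probability at least $1-\delta$, every $R\in\mathcal R$ satisfies*
$$\nu(R)\le2\hat\nu(R)+\alpha\qquad\text{and}\qquad\hat\nu(R)\le2\nu(R)+\alpha.$$

For distributions on a finite set, write $H^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$. The function $H$ is a metric, and $H^2(P,Q)\le\sum|P-Q|$. Both $H^2(P,Q)$ and $\mathrm{KL}(P\|Q)$ are at most $\chi^2(P\|Q)$.

**Fact 2.2** (Le Cam; see Sec. 2.4 of [Tsybakov, 2009]). *The two error probabilities of any test between $P^{\otimes m}$ and $Q^{\otimes m}$ sum to at least $\frac12(1-H^2(P,Q)/2)^{2m}$.*

**Fact 2.3** (Fano's inequality for approximate recovery; see [Duchi and Wainwright, 2013]). *Suppose each fixed guess for a random parameter $\theta$ succeeds with probability at most $b<1$. Then a guess based on data $Y$ succeeds with probability at most $(I(\theta;Y)+\ln2)/\ln(1/b)$.*

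## 3 LOWER BOUND ON THE NUMBER OF BAGS

**Theorem 3.1.** *There are a finite class of $\{0,1\}$-valued functions of pseudo-dimension at most $d$ and a distribution $\mathcal D$ on which every $(\varepsilon,\delta)$-learner needs at least $2^{-16}M(d,k,\varepsilon,\delta)$ bags. This holds even if the learner knows $\mathcal D$.*

**Corollary 3.2.** *For $n\ge3$, consider the clipped linear regressors $x\mapsto\min\{1,\max\{0,\langle w,x\rangle\}\}$ on $\mathbb R^n$. The optimal number of bags for this class is $\Theta(M(n,k,\varepsilon,\delta))$.*

### 3.1 THE HARD CLASS

Set
$$p=\rho/2,\qquad\gamma=4\varepsilon,\qquad N=\lceil\varepsilon^{-1/2}\rceil,\qquad\kappa=\frac{\gamma}{1+kp}.$$
Since $\varepsilon\le2^{-32}$, we have $N\ge2^{16}$ and $\gamma N\le8\sqrt\varepsilon\le1/(2L)\le p\le1/2$.

The domain is $\{\bot,\top\}\cup([d]\times[N])$. The distribution $\mathcal D$ gives mass $1-p$ to $\bot$, mass $\gamma/d$ to each pair $(i,a)$, and mass $p-\gamma N$ to $\top$. The set $U$ of all points other than $\bot$ has mass $p$.

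For $\theta\in[N]^d$, let $f_\theta$ equal $0$ at $\bot$ and at the holes $(i,\theta_i)$, $i\in[d]$, and equal $1$ elsewhere. The labels of $\bot$ and $\top$ are fixed, and no two points with the same first coordinate can both be labeled $0$. Hence this class has pseudo-dimension at most $d$.

A bag may contain repeated points here, but this is inessential. Attach an independent uniform tag in $[0,1]$ to every instance, and let the labels ignore it. The bags are then almost surely disjoint sets of size $k$. Tags cannot help, since a learner can generate them itself, and averaging its output over the tag does not increase the mse.

### 3.2 INFORMATION IN ONE BAG

Let $P_\theta$ be the law of a labeled bag under $f_\theta$. Call the bag *revealing* if all its members lie in $U$ and its label is $0$. This happens exactly when the primary instance is a hole and the others lie in $U$. Its probability is therefore
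$$\pi=\gamma p^{k-1}\le\kappa,\tag{3}$$
independently of $\theta$. The inequality uses $1+kp\le1+k/2\le2^{k-1}$. Let $P'_\theta$ be $P_\theta$ conditioned on the bag not being revealing.

**Lemma 3.3.** *There is a distribution $Q$ such that, for all $\theta$,*
$$\mathrm{KL}(P'_\theta\|Q)\le34\kappa\qquad\text{and}\qquad H^2(P_\theta,Q)\le18\kappa.$$

*Proof.* Let $g$ be the average of all the $f_\theta$. Thus $g(\bot)=0$, $g(\top)=1$ and $g(i,a)=1-1/N$. Under $Q$, draw the members i.i.d. from $\mathcal D$. If they all lie in $U$, give the label $1$. Otherwise give the label $1$ with probability $s/k$ and $0$ with the remaining probability, where $s=\sum_jg(x_j)$.

The function $\Delta=f_\theta-g$ vanishes outside $U$. It satisfies $\mathbb E_{\mathcal D}\Delta=0$ and $\mathbb E_{\mathcal D}\Delta^2=\gamma(1-1/N)\le\gamma$.

Let $r\sim\mathrm{Bin}(k,p)$ be the number of members in $U$. If $r=0$, the label is $0$ under both $P_\theta$ and $Q$. If $1\le r\le k-1$, then $s\ge r/2$ and $k-s\ge k-r$. The $\chi^2$-divergence between the two conditional laws of the label is then
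$$\frac{(\sum_j\Delta(x_j))^2}{s(k-s)}\le\frac{2(\sum_j\Delta(x_j))^2}{r(k-r)}.$$
Given which positions lie in $U$, the corresponding $r$ values of $\Delta$ are independent and centered, with variance at most $\gamma/p$. So the expected $\chi^2$-divergence contributed by bags with $r<k$ is at most
$$\begin{aligned}
\frac{2\gamma}p\,\mathbb E\left[\frac{\mathbf 1\{1\le r<k\}}{k-r}\right]
&\le\frac{4\gamma}p\sum_{r=1}^k\binom kr\frac{p^r(1-p)^{k-r}}{k+1-r}\\
&\le\frac{4\gamma}{p}\cdot\frac{\Pr[\mathrm{Bin}(k+1,p)\ge1]}{(k+1)(1-p)}\\
&\le8\gamma\min\left\{1,\frac1{kp}\right\}\le16\kappa.
\end{aligned}\tag{4}$$
The second line uses $\binom kr/(k+1-r)=\binom{k+1}r/(k+1)$.

Outcomes with $r=k$ contribute $2\pi$ to $\sum|P_\theta-Q|$. Together with (3) and (4), this gives $H^2(P_\theta,Q)\le18\kappa$.

For the other bound, write
$$\mathrm{KL}(P'_\theta\|Q)=\ln\frac1{1-\pi}+\frac1{1-\pi}\sum_{\omega\text{ not revealing}}P_\theta(\omega)\ln\frac{P_\theta(\omega)}{Q(\omega)}.$$
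An outcome with $r=k$ and label $1$ has $P_\theta(\omega)\le Q(\omega)$, so its term is nonpositive. The terms with $r<k$ sum to at most $16\kappa$ by (4). Since $\pi\le1/2$, the total is at most $2\pi+32\kappa\le34\kappa$. □

### 3.3 LOCATING THE HOLES

Fix a learner that uses $m$ bags and meets the $(\varepsilon,\delta)$ guarantee under $\mathcal D$ for every $f_\theta$.

**Lemma 3.4.** $m\ge\ell/(288\kappa)$.

*Proof.* Take $\theta,\theta'$ that differ in every coordinate. Then $\mathbb E(f_\theta-f_{\theta'})^2=8\varepsilon$, so no $h$ has mse at most $\varepsilon$ against both. The learner thus yields a test with both error probabilities at most $\delta$.

Lemma 3.3 and the triangle inequality give $H^2(P_\theta,P_{\theta'})\le72\kappa$. By Fact 2.2,
$$2\delta\ge\tfrac12(1-36\kappa)^{2m}\ge\tfrac12e^{-144\kappa m}.$$
The claim follows because $\ln(1/(4\delta))\ge\ell/2$. □

**Lemma 3.5.** $m\ge\min\left\{\dfrac{d\ln N}{1088\kappa},\ \dfrac{A_0}{32\pi}\right\}$.

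*Proof.* Suppose $m$ is smaller than both terms, and draw $\theta$ uniformly. Given the output $h$, let $\hat\theta_i$ minimize $h(i,\cdot)$. If $\hat\theta_i\ne\theta_i$, then $h(i,\theta_i)+(1-h(i,\hat\theta_i))\ge1$. These two points then contribute at least $\gamma/(2d)=2\varepsilon/d$ to the mse. So whenever the learner succeeds, $\hat\theta$ and $\theta$ agree in at least $d/2$ coordinates. A fixed guess does so with probability at most
$$2^dN^{-d/2}\le N^{-7d/16}.$$

Let $V\subseteq[m]$ index the revealing bags. By (3), $V$ is independent of $\theta$. Condition on any value of $V$ with $|V|\le d/8$. The parameter $\theta$ is still uniform, and the bags are independent given $\theta$. Their mutual information with $\theta$ is therefore at most the sum over single bags.

- A non-revealing bag contributes at most $\mathbb E_\theta\,\mathrm{KL}(P'_\theta\|Q)\le34\kappa$.
- A revealing bag can be generated by choosing $i\in[d]$ uniformly, placing $(i,\theta_i)$ at a uniform position, and filling the other positions from $\mathcal D(\cdot\mid U)$. It contributes at most $I(\theta;(i,\theta_i))=\ln N$.

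The total is at most $(\frac1{32}+\frac18)d\ln N$. Also $\ln2\le\frac1{16}d\ln N$. By Fact 2.3, the conditional success probability is at most $(7/32)/(7/16)=1/2$. Hence the learner fails with probability at least $\frac12\Pr[|V|\le d/8]$.

Now $|V|\sim\mathrm{Bin}(m,\pi)$ and $m\pi<\max\{d,\ell\}/16$. If $d\ge\ell$, Markov's inequality shows that the failure probability is at least $1/4>\delta$. If $d<\ell$, it is at least
$$\tfrac12(1-\pi)^m\ge\tfrac12e^{-2m\pi}\ge\tfrac12\delta^{1/8}>\delta.$$
In either case the guarantee fails for some $\theta$, a contradiction. □

*Proof (of Theorem 3.1).* Our choice of $p$ gives $p^{-(k-1)}=2^{k-1}\Lambda$. Therefore $A_0/\pi=2^{k-1}A/\gamma\ge A/\kappa$. Since $\ln N\ge L/2$, Lemma 3.5 yields $m\ge dL/(2176\kappa)$. Combining this with Lemma 3.4,
$$m\ge\frac{A}{4352\kappa}=\frac{A(1+k\rho/2)}{17408\,\varepsilon}\ge2^{-16}M.\qquad\square$$

*Proof (of Corollary 3.2).* Put $d=\lfloor(n-1)/2\rfloor\ge n/4$. Assign distinct integers $z_x$ to the points $x\in U$. Embed $x$ as $(1,z_x,\dots,z_x^{2d})$, padded with a zero if needed, and embed $\bot$ as the zero vector.

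The polynomial $\prod_i(z-z_{(i,\theta_i)})^2$ vanishes at the holes and is at least $1$ on the rest of $U$. Its coefficient vector therefore defines a clipped linear regressor equal to $f_\theta$. Theorem 3.1 gives the lower bound. The clipped linear class has pseudo-dimension at most $n$, so Theorem 4.1 gives the upper bound. □

## 4 A MATCHING LEARNER

**Theorem 4.1.** *Every class $\mathcal F$ of $[0,1]$-valued functions with pseudo-dimension at most $d$ has an $(\varepsilon,\delta)$-learner using $O(M(d,k,\varepsilon,\delta))$ bags. Its output $h$ lies in $\mathcal F$ and, with probability at least $1-\delta$, satisfies the stronger bound $\mathbb E_{\mathcal D}|h-f^*|\le\varepsilon$.*

By the remark after (1), it suffices to obtain error $O(\varepsilon)$ with failure probability $O(\delta)$. Each step below uses fresh bags and is analyzed conditionally on the earlier steps. In total we exclude a bounded number of events of probability at most $\delta$ each.

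Write $S^*=S_{f^*}$ and $p(t)=\Pr_{\mathcal D}[f^*(x)>t]$. For a measurable set of levels $T\subseteq[0,1]$, define
$$\mathrm{err}_T(S)=\mu\big((S\triangle S^*)\cap(\mathcal X\times T)\big).$$
One bag supplies an unlabeled point from $\mu$, namely its first member paired with a uniform level.

### 4.1 SELECTING FROM A FINITE LIST

**Lemma 4.2.** *Let $\mathcal G$ be a finite family of sets and let $\eta\in(0,1]$. Suppose it is known that $p(t)\le q$ throughout $T$, or it is known that $1-p(t)\le q$ throughout $T$. Using*
$$O\big((1+kq)(\ln|\mathcal G|+\ell)/\eta\big)$$
*bags, one can find $\hat S\in\mathcal G$ such that, with probability at least $1-\delta$,*
$$\mathrm{err}_T(\hat S)\le2\min_{S\in\mathcal G}\mathrm{err}_T(S)+8\eta.$$

*Proof.* We treat the first case. The second follows by complementing all sets and replacing $y$ below by $1-y$.

Identify each set with the indicator of its intersection with $\mathcal X\times T$, viewed in $L_2(\mu)$. Let $g^*$ correspond to $S^*$. Put $e(g)=\|g-g^*\|$, so that $e(g)^2$ is the error of $g$ on $T$.

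Fix $g,g'\in\mathcal G$ and let $u=g-g'$. Take a labeled bag $(x_1,\dots,x_k,\sigma)$, the members $x'_1,\dots,x'_k$ of a second bag, and a uniform level $t$. With $y=\mathbf 1\{\sigma>t\}$, set
$$Z=y\left(\sum_{j=1}^ku(x_j,t)-\sum_{j=2}^ku(x'_j,t)\right),\qquad Y=u(x'_1,t)-2Z.$$
The first sum is symmetric, so in the analysis we may assume $x_1$ is primary. Then
$$Z=g^*(x_1,t)\big(u(x_1,t)+\xi\big),\qquad\xi=\sum_{j=2}^k\big(u(x_j,t)-u(x'_j,t)\big).$$
Given $t$, the variable $\xi$ is centered and independent of $x_1$, with variance at most $2k\,\mathbb E_xu(x,t)^2$. Also $\mathbb E_xg^*(x,t)\le q$. Hence
$$\mathbb EZ=\langle g^*,u\rangle,\qquad\mathbb EZ^2\le(1+2kq)\|u\|^2.$$
Since $g$ and $g'$ are indicators, it follows that
$$\mathbb EY=e(g)^2-e(g')^2,\qquad\mathbb EY^2\le16(1+kq)\|u\|^2.$$

By Chebyshev's inequality, the average of $\lceil64(1+kq)/\eta\rceil$ independent copies of $Y$ is within $\sqrt\eta\|u\|$ of its mean with probability at least $3/4$. Let $\hat Y(g,g')$ be the median of $O(\ln|\mathcal G|+\ell)$ such averages, using the same bags for all pairs. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ all pairs satisfy
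$$\big|\hat Y(g,g')-(e(g)^2-e(g')^2)\big|\le\sqrt\eta\,(e(g)+e(g')).\tag{5}$$

Output a minimizer $\hat g$ of $\max_{g'}\hat Y(g,g')$. Let $g^\circ$ minimize $e$ over $\mathcal G$, and put $r=e(g^\circ)$. For any $g'$, with $s=e(g')\ge r$, (5) gives
$$\hat Y(g^\circ,g')\le(r+s)(r-s+\sqrt\eta)\le(2r+\sqrt\eta)\sqrt\eta.$$
The last step holds because the middle expression is positive only if $s<r+\sqrt\eta$. So $\hat Y(\hat g,g^\circ)\le(2r+\sqrt\eta)\sqrt\eta$ as well.

If $e(\hat g)>r+2\sqrt\eta$, then (5) would give $\hat Y(\hat g,g^\circ)>(2r+2\sqrt\eta)\sqrt\eta$, a contradiction. Thus $e(\hat g)^2\le(r+2\sqrt\eta)^2\le2r^2+8\eta$. □

### 4.2 A COVER, AND THE CASE OF LARGE BAGS

Draw $O(A/\varepsilon)$ points from $\mu$, and let $\mathcal G\subseteq\mathcal S$ contain one set for each trace of $\mathcal S$ on them. Apply Fact 2.1 to $\{S\triangle S^*:S\in\mathcal S\}$. With probability at least $1-\delta$, the representative of the trace of $S^*$ has error at most $\varepsilon$. Moreover,
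$$\ln|\mathcal G|\le d\ln\big(O(A/(d\varepsilon))\big)=O(A).$$

Suppose $\rho\ge1/16$. Apply Lemma 4.2 to $\mathcal G$ with $T=[0,1]$, $q=1$ and $\eta=\varepsilon$. This gives a member of $\mathcal S$ with error at most $10\varepsilon$, from $O(kA/\varepsilon)=O(M)$ bags. By (2), the theorem holds in this case.

From now on assume $\rho<1/16$. Then $\Lambda>16^{k-1}$, and so
$$k\le2^{k-1}\le\Lambda^{1/4}.\tag{6}$$
In particular $k\varepsilon\le1$.

### 4.3 THE PILOT AND THE UNBALANCED LEVELS

Apply Lemma 4.2 to $\mathcal G$ on all levels, with $q=1$ and $\eta=k\varepsilon$. From $O(A/\varepsilon)$ bags we obtain a *pilot* $S_0=S_{f_0}$ with
$$\mu(S_0\triangle S^*)\le9k\varepsilon.\tag{7}$$

Let $p_0(t)=\Pr_{\mathcal D}[f_0(x)>t]$. A bag label has the same law as $f^*(x)$, so both $p$ and $p_0$ are tail functions of observable variables. By the Dvoretzky–Kiefer–Wolfowitz inequality [Massart, 1990], an empirical tail function from $n$ samples has uniform error above $\rho$ with probability at most $2e^{-2n\rho^2}$. Hence
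$$O(\ell/\rho^2)=O(\ell L^2)=O(A/\varepsilon)$$
bags give estimates $\hat p$ and $\hat p_0$ that are uniformly within $\rho$ of $p$ and $p_0$.

Partition the levels into
$$T_-=\{t:\hat p(t)\le8\rho\},\qquad T_+=\{t:\hat p(t)\ge1-8\rho\},\qquad T=[0,1]\setminus(T_-\cup T_+).$$
Apply Lemma 4.2 to $\mathcal G$ on each of $T_-$ and $T_+$, with $q=9\rho$ and $\eta=\varepsilon$. This uses $O(M)$ bags and gives sets $S_-$ and $S_+$ with
$$\mathrm{err}_{T_-}(S_-)\le10\varepsilon,\qquad\mathrm{err}_{T_+}(S_+)\le10\varepsilon.\tag{8}$$

### 4.4 A SHORT LIST FOR THE BALANCED LEVELS

On $T$, Lemma 4.2 costs a factor of $k$. We compensate by replacing $\mathcal G$ with a shorter list.

**Lemma 4.3.** *Using $O(A/\varepsilon)$ bags, one can construct $\mathcal G'\subseteq\mathcal S$ such that, with probability $1-O(\delta)$,*
$$\ln|\mathcal G'|=O(A_0\sqrt\Lambda)\qquad\text{and}\qquad\min_{S\in\mathcal G'}\mathrm{err}_T(S)\le8\varepsilon.$$

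*Proof.* For $S\in\mathcal S$, put $R_S=(S\triangle S_0)\cap(\mathcal X\times T)$. Write $R^*=R_{S^*}$ for the pilot's error region on $T$. By (7), $\mu(R^*)\le9k\varepsilon$.

We first isolate the levels at which the pilot appears unbalanced:
$$T'=\{t\in T:\min\{\hat p_0(t),1-\hat p_0(t)\}<5\rho\}.$$
On $T$ we have $\min\{p,1-p\}\ge7\rho$, while on $T'$ we have $\min\{p_0,1-p_0\}\le6\rho$. So at each level in $T'$, the section of $R^*$ has mass at least $|p(t)-p_0(t)|\ge\rho$. Thus $T'$ has length at most $9k\varepsilon/\rho$. On $T\setminus T'$, both $p_0$ and $1-p_0$ are at least $4\rho$.

**Construction.** Draw $n=\lceil8C_0A/\varepsilon\rceil$ bags. Give each an independent uniform level $t$, and put $y=\mathbf 1\{\sigma>t\}$. *Flag* the bag if either

1. $t\in T'$, or
2. $t\in T$ and $\mathbf 1_{S_0}(x_j,t)\ne y$ for every $j\in[k]$.

Let $W$ consist of all points $(x_j,t)$ from flagged bags. Draw another $O(A/\varepsilon)$ points from $\mu$, with empirical measure $\hat\mu$. For each trace of $\mathcal S$ on $W$, put into $\mathcal G'$ a set $S$ that minimizes $\hat\mu(R_S)$ among the sets with that trace.

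**The list is short.** Condition 2 implies that the primary point $(x_J,t)$, which has law $\mu$, lies in $R^*$. A bag is therefore flagged with probability at most $9k\varepsilon/\rho+9k\varepsilon\le18k\varepsilon/\rho$. By a Chernoff bound, with probability at least $1-\delta$,
$$|W|=O(k^2A/\rho)=O(A_0\Lambda^3).$$
Here we used (6), $A=A_0\Lambda$ and $1/\rho\le\Lambda$. The Sauer–Shelah lemma gives
$$\ln|\mathcal G'|=O\big(d+d\ln(A_0/d)+d\ln\Lambda\big)=O(A_0\sqrt\Lambda).$$

**The set $W$ samples the pilot's errors.** We claim that with probability at least $1-2\delta$,
$$\mu(R^*\setminus R_S)\le\varepsilon\quad\text{for every }S\in\mathcal S\text{ that agrees with }S^*\text{ on }W.\tag{9}$$
This is immediate if $\mu(R^*)\le\varepsilon$. Otherwise put $\alpha=\varepsilon/\mu(R^*)\in[1/(9k),1)$.

For $z=(x,t)\in R^*$, let $\varphi(z)$ be the probability that a bag is flagged, given that its primary point is $z$. If $t\in T'$, then $\varphi(z)=1$. If $t\in T\setminus T'$, the pilot gives $z$ the label $1-y$. It gives each of the other $k-1$ points that label independently, with probability at least $4\rho$. In both cases
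$$\varphi(z)\ge\beta:=(4\rho)^{k-1}=4^{k-1}/\Lambda\ge k/\Lambda.$$

For the analysis only, *keep* a flagged bag whose primary point is $z\in R^*$ with probability $\beta/\varphi(z)$, and discard all other bags. Each bag is then kept independently with probability $\beta\mu(R^*)$. Given their number, the kept primary points are i.i.d. from $\mu(\cdot\mid R^*)$. They all belong to $W$.

The expected number kept is $n\beta\mu(R^*)\ge8C_0kA_0/\alpha$. By a Chernoff bound, with probability at least $1-\delta$ the number is at least
$$4C_0kA_0/\alpha\ge C_0(d\ln(2/\alpha)+\ell)/\alpha,$$
since $\ln(2/\alpha)\le\ln(18k)\le2k$.

Apply Fact 2.1 under $\mu(\cdot\mid R^*)$ to the sets $R^*\setminus R_S=(S\triangle S^*)\cap R^*$. If $S$ agrees with $S^*$ on $W$, this set contains no kept point. Its conditional mass is then at most $\alpha$, which proves (9).

**The list contains an accurate set.** Both families $\{R^*\setminus R_S\}$ and $\{R_S\setminus R^*\}$ consist of the sets $S\triangle S^*$ intersected with a fixed set. So, with probability at least $1-2\delta$, the conclusion of Fact 2.1 holds for both under $\hat\mu$, with additive term $\varepsilon$.

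Let $S\in\mathcal G'$ be the set chosen for the trace of $S^*$. By minimality, $\hat\mu(R_S\setminus R^*)\le\hat\mu(R^*\setminus R_S)$. Using (9),
$$\mu(R_S\setminus R^*)\le2\hat\mu(R^*\setminus R_S)+\varepsilon\le4\mu(R^*\setminus R_S)+3\varepsilon\le7\varepsilon.$$
Hence $\mathrm{err}_T(S)=\mu(R_S\triangle R^*)\le8\varepsilon$. □

### 4.5 COMBINING THE LEVELS

*Proof (of Theorem 4.1).* If $\mathcal G'$ exceeds the size bound of Lemma 4.3, stop and output any member of $\mathcal F$. Otherwise apply Lemma 4.2 to $\mathcal G'$ on $T$, with $q=1$ and $\eta=\varepsilon$. By (6), this takes
$$O(kA_0\sqrt\Lambda/\varepsilon)=O(A/\varepsilon)$$
bags. It returns a set $S_T$ with $\mathrm{err}_T(S_T)\le24\varepsilon$.

Let $\tilde S$ agree with $S_-$, $S_+$ and $S_T$ on their respective levels. By (8), $\mu(\tilde S\triangle S^*)\le44\varepsilon$.

Finally, output an $h\in\mathcal F$ that minimizes the empirical mass of $S_h\triangle\tilde S$ on $O(A/\varepsilon)$ fresh points. Comparing $h$ with $f^*$ through Fact 2.1 gives
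$$\mu(S_h\triangle\tilde S)\le4\mu(S^*\triangle\tilde S)+3\varepsilon.$$
By (2), $\mathbb E_{\mathcal D}|h-f^*|\le223\varepsilon$. We have used $O(M)$ bags, and the failure probability is $O(\delta)$. Rescaling $\varepsilon$ and $\delta$ by absolute constants completes the proof. □

## 5 BIASED PRIMARY INSTANCES

The argument of Chauhan et al. [2024] finds bags on which a bad regressor errs whichever member is primary. Our learner, in contrast, uses the uniform choice. The following example shows that an exponential dependence on $k$ is unavoidable for any guarantee that tolerates a constant relative bias.

**Proposition 5.1.** *Let $\eta\in(0,1]$. There are a class of two regressors, a distribution, and a bag-dependent selection rule that makes each position primary with probability in $[(1-\eta)/k,(1+\eta)/k]$, with the following property. Obtaining mse below $1/4$ with probability at least $3/4$ requires at least $\frac14e^{\eta^2k/8}$ bags, even if the distribution and the rule are known.*

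*Proof.* Let $\mathcal D$ be uniform on $\{0,1\}$, and take the regressors $x$ and $1-x$. Suppose a bag has $r$ ones. If $|r/k-1/2|\le\eta/4$, select each one with probability $1/(2r)$ and each zero with probability $1/(2(k-r))$. These probabilities lie in the allowed interval. Otherwise select uniformly.

In the first case the label is a fair coin under both regressors. By Hoeffding's inequality, the second case has probability at most $2e^{-\eta^2k/8}$. So the two laws of $m$ bags are within total variation distance $2me^{-\eta^2k/8}$. No function has mse below $1/4$ against both regressors, so a successful learner needs this distance to be at least $1/2$. □

## 6 CONCLUSION

For realizable MIR on i.i.d. bags of size $k\ge2$ with uniformly random primary instances, and for small $\varepsilon$ and $\delta$, the worst-case sample complexity over classes of pseudo-dimension $d$ is
$$\Theta\left(\frac{d\ln\frac1\varepsilon+\ln\frac1\delta}{\varepsilon}\left(1+k\left(\frac{d+\ln\frac1\delta}{d\ln\frac1\varepsilon+\ln\frac1\delta}\right)^{\frac1{k-1}}\right)\right).$$
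Clipped linear regressors in dimension at least three attain this order. Two questions remain open here: which individual classes avoid the logarithm, and for which classes the optimal rate can be reached in polynomial time.

## References

A. Blum and A. Kalai. A note on learning from multiple-instance examples. *Machine Learning*, 30:23–29, 1998.

S. Boucheron, O. Bousquet, and G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics*, 9:323–375, 2005.

R. Busa-Fekete, H. Choi, T. Dick, C. Gentile, and A. Muñoz Medina. Easy learning from label proportions. In *Proc. NeurIPS*, 2023.

R. Busa-Fekete, T. Dick, C. Gentile, H. Kaplan, T. Koren, and U. Stemmer. Nearly optimal sample complexity for learning with label proportions. In *Proc. ICML*, 2025. arXiv:2505.05355.

K. Chauhan, R. Saket, L. Applebaum, A. Badanidiyuru, C. Giri, and A. Raghuveer. Generalization and learnability in multiple instance regression. In *Proc. UAI*, PMLR 244, 2024.

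J. C. Duchi and M. J. Wainwright. Distance-based and continuum Fano inequalities with applications to statistical estimation. arXiv:1311.2669, 2013.

A. Gupta and R. Saket. Learning algorithms for multiple instance regression. In *Proc. UAI*, PMLR 286:1600–1615, 2025.

S. Hanneke. The optimal sample complexity of PAC learning. *Journal of Machine Learning Research*, 17(38):1–15, 2016.

G. Lecué and M. Lerasle. Robust machine learning by median-of-means: theory and practice. *Annals of Statistics*, 48(2):906–931, 2020.

G. Li, L. Chen, A. Javanmard, and V. Mirrokni. Optimistic rates for learning from label proportions. In *Proc. COLT*, 2024. arXiv:2406.00487.

B. Liu, W. S. Lee, P. S. Yu, and X. Li. Partially supervised classification of text documents. In *Proc. ICML*, 2002.

G. Lugosi and S. Mendelson. Risk minimization by median-of-means tournaments. *Journal of the European Mathematical Society*, 22(3):925–965, 2020.

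F. Mansouri and S. Ben-David. Learning from positive and unlabeled examples: finite size sample bounds. arXiv:2507.07354, 2025.

P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability*, 18(3):1269–1283, 1990.

P. Massart and É. Nédélec. Risk bounds for statistical learning. *Annals of Statistics*, 34(5):2326–2366, 2006.

M. Raginsky and A. Rakhlin. Lower bounds for passive and active learning. In *Proc. NIPS*, 2011.

S. Ray and D. Page. Multiple instance regression. In *Proc. ICML*, pages 425–432, 2001.

S. Sabato and N. Tishby. Multi-instance learning with any hypothesis class. *Journal of Machine Learning Research*, 13:2999–3039, 2012.

A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
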